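# The price of smoothness in graph sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized sparse coding seeks sparse representations that vary smoothly over a graph of signals. It was introduced to cure the instability of sparse coding over redundant dictionaries, but its known guarantees involve the mutual coherence and presuppose that a smooth sparse representation exists. We determine the worst-case cost of such a representation over arbitrary dictionaries and graphs. Suppose that each signal separately has an $s$-sparse code of norm at most $B$, and that the signals have intrinsic dimension $d$. With $T\ge 3s$ atoms per signal and an added error $\delta$, the Laplacian energy of the codes can be reduced to $O((1+ds/T)B^2/\delta^2)$ times that of the signals. This bound is optimal up to an absolute constant. With $3s-1$ atoms no constant suffices, even for two-dimensional data. The threshold becomes $(\lfloor p\rfloor+1)s$ for the $p$-Laplacian, and $\Theta(s^2)$ if reconstruction must be exact. The codes are obtained from any single-signal pursuit by a convex program and a randomized rounding.

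*Keywords:* Sparse representations; Graph regularization; Coherent dictionaries; Manifold learning; Randomized rounding

## 1. Introduction

The sparse representation model describes a signal $y\in\mathbb R^N$ as $y\approx Dx$, where $D\in\mathbb R^{N\times K}$ is a dictionary of unit-norm atoms and $x$ has at most $s$ non-zeros. If the mutual coherence $\mu(D)$ is small, similar signals have similar codes. Indeed, $s$-sparse vectors satisfy [1]

$$(1-(2s-1)\mu(D))\,\|x-x'\|^2\le\|Dx-Dx'\|^2 .$$

Redundant dictionaries often lie outside this regime, and nearly identical signals may then receive very different codes [2].

Graph regularized sparse coding (GRSC) counters this effect by coding an ensemble jointly and penalizing differences between the codes of neighboring signals [3,4]. Yankelevsky and Elad [5] gave its first theoretical analysis. They assume that the ensemble has a representation that is both sparse and smooth, and show that it is stably recovered under conditions involving $\mu(D)$ and the graph weights.

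This leaves open the question that motivated the model. *If every signal has a sparse code, can the codes be chosen to vary as smoothly as the signals do, and how many more atoms does this take?* We show that three times as many atoms suffice for every dictionary and graph, and that fewer do not. For every larger budget we find the optimal worst-case smoothness up to an absolute constant. We also treat $p$-Laplacian regularization [6] and exact reconstruction.

Several earlier results bear on this question. Best nonlinear approximation is typically discontinuous [7]. Lipschitz encoders can be built by Kirszbraun extension [8], but their outputs are not sparse over a prescribed dictionary. Interpolation between nearby anchors underlies local coordinate coding [9] and the sparse manifold transform [10]. Lipschitz partitions of unity [11] make such interpolation stable, at the cost of multiplying the sparsity by a factor that grows with the dimension. Random partitions [12,13] preserve sparsity, but control only first moments of code differences, whereas the Laplacian measures second moments. We are not aware of an earlier dimension-independent sparsity bound for this problem, or of matching lower bounds.

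Our proofs draw on several known ideas. The duality and resolvent argument follows Ball [14], and bounding a gradient by entropy is familiar from random walks [15]. The rounding combines exponential clocks [16] with the threshold of priority sampling [17]. The role of $\lfloor p\rfloor$ and the logarithmic cost of a vortex come from the theory of Sobolev maps [18–20]. We also use the mollification argument of [21], and a sum over scales modeled on [22].

Section 2 fixes the setting and Section 3 states the main results. Section 4 examines the threshold, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in the appendices.

## 2. Graph regularized sparse coding without incoherence

Let $Y=[y_1,\dots,y_M]$, and let $L$ be the Laplacian of a graph on these signals with weights $w_{ij}\ge0$. The usual example is the Gaussian kernel graph,

$$w_{ij}=\exp(-\|y_i-y_j\|^2/\sigma^2).\tag{1}$$

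For a matrix $X$ with columns $x_i$, write $\|X\|_{0,\infty}=\max_i\|x_i\|_0$ and

$$\mathcal E_p(X)=\sum_{i<j}w_{ij}\|x_i-x_j\|^p,\qquad \mathcal E(X)=\mathcal E_2(X)=\operatorname{Tr}(XLX^T).$$

The GRSC problem with budget $T$ is

$$\min_X\ \|Y-DX\|_F^2+\beta\,\mathcal E(X)\quad\text{s.t.}\quad\|X\|_{0,\infty}\le T.\tag{2}$$

Unmarked norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences, and are absolute unless stated otherwise.

We place no condition on $D$ or on the graph. Our two assumptions concern the signals.

**Definition 1.** The ensemble $Y$ is *$(s,B,\epsilon)$-representable* if each $y_i$ has a code $x_i$ with

$$\|x_i\|_0\le s,\qquad\|x_i\|\le B,\qquad\|y_i-Dx_i\|\le\epsilon .$$

It has *dimension at most* $d\ge1$ if, for all $0<\rho\le R$, any set of signals that lie in a ball of radius $R$ and are $\rho$-separated has at most $(4R/\rho)^d$ elements.

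The codes of different signals may be entirely unrelated. The parameter $d$ agrees with the doubling dimension up to constants. A subset of a $k$-dimensional affine space has dimension at most $k$, and every ensemble has dimension at most $\max(1,\log_4M)$.

## 3. Smoothness of the GRSC solution

**Theorem 2** *(Smooth codes over an arbitrary dictionary). Let $Y$ be $(s,B,\epsilon)$-representable and of dimension at most $d$. Let $T\ge3s$ and $\delta>0$. For every graph there is $\hat X$ with $\|\hat X\|_{0,\infty}\le T$ such that*

$$\max_i\|y_i-D\hat x_i\|\le\epsilon+\delta,\qquad \mathcal E(\hat X)\le C\Big(1+\frac{ds}{T}\Big)\frac{B^2}{\delta^2}\,\mathcal E(Y).\tag{3}$$

The coherence and the size of the dictionary do not appear. Neither the condition on $T$ nor the energy bound can be improved, even if the error is only measured on average.

**Theorem 3** *(Optimality). Let $T\ge s\ge1$ and $d\ge2$. Put $\Lambda=c(1+ds/T)$ if $T\ge3s$, and let $\Lambda>0$ be arbitrary if $T<3s$. For arbitrarily small $\delta>0$ there exist a dictionary, an $(s,1,\delta)$-representable ensemble of dimension at most $d$, and a graph with $\mathcal E(Y)>0$, such that*

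$$\|\hat X\|_{0,\infty}\le T,\quad\|Y-D\hat X\|_F\le2\delta\sqrt M\quad\Longrightarrow\quad\mathcal E(\hat X)\ge\frac{\Lambda}{\delta^2}\,\mathcal E(Y).$$

The graphs in these examples are built from the signals. They are nearest-neighbor graphs for $T\ge3s$, and kernel graphs (1) for $T<3s$. Together, the two theorems describe the worst-case value of (2).

**Corollary 4** *(Value of the GRSC problem). Under the assumptions of Theorem 2, for every $\beta\ge0$ the minimum of (2) is at most*

$$2M\epsilon^2+CB\sqrt{(1+ds/T)\,\beta M\,\mathcal E(Y)}.$$

*For $d\ge2$, the factor $\sqrt{1+ds/T}$ is optimal up to an absolute constant. If $d\ge 2$ and $s\le T<3s$, no factor depending only on $s,T,d$ can replace it.*

## 4. Why three? A closer look at the threshold

Cover the data by small cells and give each cell one code. With $s$ atoms, the code jumps across each wall between cells. With $2s$ atoms it can be interpolated across walls, but it still winds around the junctions where three cells meet, and this has logarithmically divergent energy. With $3s$ atoms the remaining singularities have codimension three, and their quadratic energy is finite. This picture is only a heuristic, but it correctly predicts the next result.

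### 4.1. Dense sampling and the $p$-Laplacian

When each signal must meet the tolerance, an insufficient budget fails for one fixed dictionary and one fixed $\delta$, as the sampling becomes dense.

**Theorem 5** *(Threshold for the $p$-Laplacian). Let $p>1$.*

*(a) If $T\ge(\lfloor p\rfloor+1)s$, Theorem 2 holds with this budget and the energy bound $\mathcal E_p(\hat X)\le C_p8^d(B/\delta)^p\mathcal E_p(Y)$.*

*(b) Let $1\le m\le p$ be an integer and $T<(m+1)s$. For all small $\delta$ there are a dictionary and an $m$-dimensional cube of $(s,1,\delta)$-representable signals with the following property. Parametrize the cube by $[-1,1]^m$, sample it on the grid of mesh $h=2^{-J}$, $J\ge1$, and use (1) with $\sigma$ equal to the distance between adjacent samples. Then every $\hat X$ with $\|\hat X\|_{0,\infty}\le T$ and $\max_i\|y_i-D\hat x_i\|\le2\delta$ satisfies*

$$\mathcal E_p(\hat X)\ge\frac{c_p}{\delta^p}\,\mathcal E_p(Y)\cdot\begin{cases}h^{m-p},&p>m,\\ \log(1/h),&p=m.\end{cases}$$

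*These rates are attained, up to constants depending on $p$, with $T=ms$.*

For the ordinary Laplacian, the energy ratio can therefore grow like $1/h$ when $T<2s$ and like $\log(1/h)$ when $2s\le T<3s$. It stays bounded once $T\ge3s$.

### 4.2. Exact reconstruction

A positive tolerance is essential. Without it the required budget is quadratic, even if the energy bound may depend on the dictionary.

**Theorem 6** *(The noiseless case).*

*(a) For every $D$ and $s$ there is $\Lambda<\infty$ with the following property. On every graph, every ensemble $Y=DX$ with $\|X\|_{0,\infty}\le s$ has a representation $Y=D\hat X$ with $\|\hat X\|_{0,\infty}\le s^2$ and $\mathcal E(\hat X)\le\Lambda\mathcal E(Y)$.*

*(b) If $s\le T<s(s+1)/2$, there is a dictionary for which (a) fails with $T$ in place of $s^2$.*

## 5. A stability guarantee for a rounding algorithm

The codes of Theorem 2 are convex combinations of the individual codes. We first assign each signal a distribution over anchor signals, and then round all the distributions using shared randomness.

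### 5.1. The rounding map

Fix a finite set $\mathcal A$, an integer $m\ge1$ and $p\ge1$. For each $a\in\mathcal A$, draw the first $m+1$ arrival times $\tau_{a,l}$ of an independent unit-rate Poisson process. Given a non-zero $\phi\in\mathbb R_+^{\mathcal A}$, form the scores $r_{a,l}=\phi(a)^p/\tau_{a,l}$, and let $r^*$ be the $(m+1)$-th largest score. With $\log_+=\max(\log,0)$, define

$$g(a)=\sum_l\log_+(r_{a,l}/r^*),\qquad\omega(\phi)=g/\|g\|_1.\tag{4}$$

The same arrival times serve all inputs $\phi$. The algorithm uses $m=3$ and $p=2$.

### 5.2. The algorithm

Rescale so that $B=1$, and merge identical signals. Put $\rho=\delta/24$ and $\theta_{ij}=\|y_i-y_j\|/\rho$.

1. **Anchors.** Let $\mathcal A$ index a maximal $\rho$-separated set of signals. Take codes $x_a$ as in Definition 1, from any pursuit that provides them. Factor the positive semidefinite matrix $\kappa_{ij}=e^{-\theta_{ij}^2/18}$ as $\langle k_i,k_j\rangle$. Set $U_a=\frac1{\sqrt2}\binom{1}{x_a}k_a^T$, so that $\|U_a\|_F\le1$.

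2. **Assignment.** Find probability vectors $\nu_i$ on $\mathcal A$ such that, for all $i,j$,
$$\sum_a\nu_i(a)\theta_{ia}^2\le9,\tag{5}$$
$$\frac1d\|\sqrt{\nu_i}-\sqrt{\nu_j}\|^2+\Big\|\sum_a(\nu_i(a)-\nu_j(a))U_a\Big\|_F^2\le9\theta_{ij}^2.\tag{6}$$

3. **Rounding.** Put $\phi_i(a)=\sqrt{\nu_i(a)}\,\min\{1,(2-\theta_{ia}/6)_+\}$ and $\tilde x_i=\sum_a\omega(\phi_i)(a)\,x_a$. If $T<6s$, return $\hat x_i=\tilde x_i$.

4. **Larger budgets.** Otherwise let $n=\lfloor T/(3s)\rfloor-1$, and let $\bar\omega$ be the average of $n$ further independent copies of the map $\omega$. Return
$$\hat x_i=\frac{v_i}{\max(z_i,1/4)}+(1-4z_i)_+\tilde x_i,\qquad\text{where}\quad\binom{z_i}{v_i}=\sum_a\bar\omega(\sqrt{\nu_i})(a)\,\kappa_{ia}\binom1{x_a}.$$

Step 2 is a convex feasibility problem with $O(M^2)$ variables and constraints. No step uses the graph.

**Theorem 7** *(Pairwise stability). Under the assumptions of Theorem 2, Step 2 is feasible. Almost surely, each $\hat x_i$ is $T$-sparse and has error at most $\epsilon+\delta$. For every pair $i,j$,*

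$$\mathbb E\|\hat x_i-\hat x_j\|^2\le C\Big(1+\frac{ds}T\Big)\frac{B^2}{\delta^2}\|y_i-y_j\|^2.$$

## 6. Conclusions

Sparsity of the individual signals is enough to make an ensemble both sparse and smooth, provided that the budget is tripled and a small error is allowed. Above this threshold the worst-case price is of order $(1+ds/T)B^2/\delta^2$, and below it no bound of this form holds.

These results concern the stability of a representation. They do not identify a generating code, which need not be unique over a general dictionary. We leave open the exact threshold between $s(s+1)/2$ and $s^2$ in the noiseless case, and the optimal dependence on $d$ for $p\ne2$.

## Appendix A. Proofs of the upper bounds

Theorem 7 rests on two lemmas.

**Lemma 8.** *Almost surely, $\omega(\phi)$ is a probability vector with at most $m$ non-zeros, all in the support of $\phi$. Its mean is $\phi^p/\|\phi\|_p^p$. If $\Delta>0$ and $\|\phi-\phi'\|_p\le\Delta\min(\|\phi\|_p,\|\phi'\|_p)$, then*

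$$\mathbb E\|\omega(\phi)-\omega(\phi')\|_1^p\le(10mp\Delta)^p\,\mathbb E(G+\Delta)^{-p},\tag{A.1}$$

*where $G$ has the Gamma density $u^{m-1}e^{-u}/(m-1)!$.*

**Proof.** The reciprocals of the positive scores are arrivals of independent Poisson processes of rates $\phi(a)^p$. The $m+1$ smallest, $S_1<\dots<S_{m+1}$, are the first arrivals of the superposed process. Their labels $a_1,\dots,a_{m+1}$ are i.i.d. with law $\phi^p/\|\phi\|_p^p$, and are independent of the times. Since

$$g=\sum_{l\le m}\log(S_{m+1}/S_l)\,e_{a_l},$$

the claims about the support and the mean follow. The ratios $S_l/S_{m+1}$ are the order statistics of $m$ independent uniform variables, so $\|g\|_1$ has the law of $G$.

Let $\phi_t=(1-t)\phi+t\phi'$, and let $g_t$ be the corresponding vector in (4). For fixed arrival times, $r^*$ is Lipschitz in $t\in[0,1]$ and bounded away from zero. Hence $g_t$ is Lipschitz in $t$. For fixed $t\in(0,1)$, the positive scores are almost surely distinct, so

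$$\|\dot g_t\|_1\le\sum_{l\le m}|\ell(a_l)-\ell(a_{m+1})|,\qquad\ell=p(\phi'-\phi)/\phi_t .$$

The right side depends only on the labels, so it is independent of $\|g_t\|_1$. By non-negativity, $\|\phi_t\|_p\ge\frac12\min(\|\phi\|_p,\|\phi'\|_p)$. Thus each $\ell(a_l)$ has $L^p$ norm $p\|\phi'-\phi\|_p/\|\phi_t\|_p\le2p\Delta$.

Put $\Omega=\Delta\,(\mathbb E(G+\Delta)^{-p})^{1/p}$ and $f_t=g_t/(\|g_t\|_1+\Delta)$. Then $\|\dot f_t\|_1\le2\|\dot g_t\|_1/(\|g_t\|_1+\Delta)$, which has $L^p$ norm at most $8mp\,\Omega$. By Minkowski's inequality, the same bound holds for $\|f_1-f_0\|_1$. At each endpoint, $\|\omega(\phi_t)-f_t\|_1=\Delta/(\|g_t\|_1+\Delta)$ has $L^p$ norm $\Omega$. The triangle inequality gives (A.1). □

The Gamma density shows that $\mathbb E(G+\Delta)^{-p}\le\mathbb EG^{-p}<\infty$ when $p<m$. As $\Delta\to0$, this expectation is $O(\log(1/\Delta))$ when $p=m$ and $O(\Delta^{m-p})$ when $p>m$.

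**Lemma 9.** *The constraints (5) and (6) are feasible.*

**Proof.** Assume $M\ge2$, and rescale the signals so that $\rho=1$. Denote the left sides of (5) and (6) by $A_i(\nu)$ and $F_{ij}(\nu)$. They are continuous and convex on a product of simplices. We show that

$$\min_\nu\Big(\max_iA_i+\max_{i<j}F_{ij}/\theta_{ij}^2\Big)\le9 .$$

By the minimax theorem and continuity, it suffices to fix strictly positive probability weights $(\pi_i)$ and $(q_{ij})_{i<j}$ and to find $\nu$ with

$$\sum_i\pi_iA_i+\sum_{i<j}b_{ij}F_{ij}\le9,\qquad b_{ij}=b_{ji}=q_{ij}/\theta_{ij}^2 .\tag{A.2}$$

Define $(\mathcal Lf)_i=\pi_i^{-1}\sum_{j\ne i}b_{ij}(f_i-f_j)$. This operator is self-adjoint in $\ell_2(\pi)$, with

$$\langle\mathcal Lf,f'\rangle_\pi=\sum_{i<j}b_{ij}\langle f_i-f_j,f'_i-f'_j\rangle,\qquad\langle\mathcal Ly,y\rangle_\pi=1 .$$

The resolvent $R=(I+\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathcal L}dt$ is a $\pi$-reversible stochastic matrix with positive entries. Let $a(j)$ be an anchor nearest to $y_j$, so that $\theta_{j,a(j)}\le1$. Set

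$$\nu_i(a)=\sum_{j:\,a(j)=a}R_{ij}\in(0,1].$$

Since $I-R\preceq\mathcal L$,

$$\sum_i\pi_iA_i\le2+2\sum_{i,j}\pi_iR_{ij}\theta_{ij}^2=2+4\langle(I-R)y,y\rangle_\pi\le6 .$$

Put $u_j=U_{a(j)}$. The second term of $F_{ij}$ contributes $\langle\mathcal LRu,Ru\rangle_\pi\le\frac14$ to (A.2), because $t/(1+t)^2\le\frac14$ for $t\ge0$.

For the first term, fix $a$ and put $f_i=\nu_i(a)$ and $f^0_i=\mathbf 1\{a(i)=a\}$. Then $\mathcal Lf=f^0-f$. The inequality $4(\sqrt t-\sqrt{t'})^2\le(t-t')(\log t-\log t')$ gives

$$4\langle\mathcal L\sqrt f,\sqrt f\rangle_\pi\le\langle f^0-f,\log f\rangle_\pi\le-\langle f,\log f\rangle_\pi .$$

Summing over $a$, with $H$ denoting Shannon entropy,

$$4\sum_{i<j}b_{ij}\|\sqrt{\nu_i}-\sqrt{\nu_j}\|^2\le\sum_i\pi_iH(\nu_i).$$

Gibbs' inequality gives $H(\nu_i)\le dA_i+\log\sum_ae^{-d\theta_{ia}^2}$. By Definition 1,

$$\sum_ae^{-d\theta_{ia}^2}\le\sum_{l\ge1}\big(4l\,e^{-(l-1)^2}\big)^d\le\Big(\sum_{l\ge1}4l\,e^{-(l-1)^2}\Big)^d\le e^{2d}.$$

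So $\sum_i\pi_iH(\nu_i)\le8d$, and the first term of $F_{ij}$ contributes at most $2$. The total in (A.2) is at most $6+\frac14+2<9$. □

**Proof of Theorem 7.** Feasibility is Lemma 9. Fix $i\ne j$ and write $\theta=\theta_{ij}$.

*Step 3.* By (5) and Markov's inequality, $\|\phi_i\|^2\ge3/4$. By (6), $\|\phi_i-\phi_j\|\le(3\sqrt d+\frac16)\theta$. Lemma 8 with $m=3$ and $p=2$ gives

$$\mathbb E\|\tilde x_i-\tilde x_j\|^2\le Cd\theta^2.\tag{A.3}$$

The vector $\tilde x_i$ is a convex combination of the codes of at most three anchors within $12\rho$ of $y_i$. It is therefore $3s$-sparse, with error at most $\epsilon+12\rho$. This proves the theorem for $T<6s$.

*Step 4.* Now $\hat x_i$ is a convex combination of at most $3(n+1)\le T/s$ anchor codes. Since $\kappa_{ia}\theta_{ia}\le3$, its error is at most $\epsilon+4\cdot3\rho+12\rho=\epsilon+\delta$.

Write $W_i=\binom{z_i}{v_i}$. By Lemma 8, $\mathbb EW_i=\sqrt2\,\big(\sum_a\nu_i(a)U_a\big)k_i$. Also $\|k_i\|=1$ and $\|k_i-k_j\|\le\theta/3$. Hence (6) gives $\|\mathbb EW_i-\mathbb EW_j\|\le5\theta$.

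The difference $W_i-W_j$ is an average of $n$ i.i.d. vectors. Each has norm at most

$$\sqrt2\big(\|\omega(\sqrt{\nu_i})-\omega(\sqrt{\nu_j})\|_1+\theta/3\big)$$

for the corresponding copy of $\omega$, and so has second moment at most $Cd\theta^2$. Therefore

$$\mathbb E\|W_i-W_j\|^2\le C(1+d/n)\theta^2.\tag{A.4}$$

Next, $z_i$ is an average of $n$ i.i.d. variables in $[0,1]$, and $\mathbb Ez_i\ge1-9/18=1/2$ by (5). Chebyshev's inequality gives $\Pr(z_i<1/4)\le4/n$. As all $v_i$ and $\tilde x_i$ lie in the unit ball,

$$\|\hat x_i-\hat x_j\|\le C\|W_i-W_j\|+\mathbf 1\{z_i<1/4\}\,\|\tilde x_i-\tilde x_j\|.$$

The two factors in the last term are independent. By (A.3) and (A.4), $\mathbb E\|\hat x_i-\hat x_j\|^2\le C(1+d/n)\theta^2$. Finally, $n\ge T/(9s)$. □

**Proof of Theorem 2.** Sum the bound of Theorem 7 with weights $w_{ij}$, and choose an admissible outcome whose energy does not exceed the mean. □

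**Proof of Theorem 5(a).** Take a maximal $\rho$-separated set of anchors with $\rho=\delta/2$, and put $\phi_i(a)=(2-\theta_{ia})_+$. Then $\|\phi_i\|_p\ge1$, and $\phi_i$ has at most $8^d$ non-zeros. Thus $\|\phi_i-\phi_j\|_p^p\le2\cdot8^d\theta_{ij}^p$. The codes $\hat x_i=\sum_a\omega(\phi_i)(a)x_a$ are $ms$-sparse and have error at most $\epsilon+\delta$. Apply Lemma 8 with $m=\lfloor p\rfloor+1$ and sum over the edges.

For $m\le p$, the same codes attain the rates of part (b). This follows from the estimates after Lemma 8, since distinct signals in that example are at least $16\delta h$ apart. □

**Proof of Theorem 6(a).** Choose finitely many linear hyperplanes, including the coordinate hyperplanes, so that every proper subspace spanned by at most $s$ atoms is an intersection of some of them. Refine the resulting decomposition of $\mathbb R^N$ to a simplicial fan. Each span of at most $s$ atoms is then a union of cones with at most $s$ generators each.

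Give each generator an exact $s$-sparse code if it has one, and the zero code otherwise. Extend linearly on each cone. This map is continuous and piecewise linear on $\mathbb R^N$ with finitely many pieces, hence Lipschitz. On each of the spans it returns exact codes with at most $s^2$ non-zeros. □

## Appendix B. Proofs of the lower bounds

### B.1. A family of dictionaries

Let $(q_a)_{a\in\mathcal A}$ be finitely many Euclidean vectors, and let $\lambda>0$ be small. A code $x$ consists of blocks $x[a]\in\mathbb R^s$, with amplitudes $\alpha_a=\mathbf 1^Tx[a]/\sqrt s$. Define a dictionary and signals by

$$Dx=\Big(\tfrac12\sum_a\alpha_a,\ \ \lambda\sum_a\alpha_aq_a,\ \ \sum_a\alpha_a\sqrt{\tfrac34-\lambda^2\|q_a\|^2},\ \ \big(x[a]-\tfrac{\alpha_a}{\sqrt s}\mathbf 1\big)_{a}\Big),$$

$$y(q)=\big(\tfrac12,\ \lambda q,\ \tfrac{\sqrt3}2,\ 0\big).$$

The atoms have unit norm, and $x\mapsto\alpha$ is a linear contraction. The code with the single block $x[a]=\mathbf 1/\sqrt s$ has norm one, and represents $y(q)$ with error at most $\lambda\|q-q_a\|+O(\lambda^2)$.

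**Lemma 10.** *Let $\|x\|_0\le T$ and $e=\|y(q)-Dx\|$. Let $\alpha'$ be the restriction of $\alpha$ to the blocks with no zero entry. Then*

$$\Big|\sum_a\alpha_a-1\Big|\le2e,\quad\Big\|\sum_a\alpha_aq_a-q\Big\|\le\frac e\lambda,\quad\|\alpha'\|_0\le\frac Ts,\quad\|\alpha-\alpha'\|_1\le\sqrt{sT}\,e.$$

**Proof.** The first three claims are immediate. A block with a zero entry contributes a coordinate $-\alpha_a/\sqrt s$ to the last component of $Dx$. Hence $\|\alpha-\alpha'\|\le\sqrt s\,e$, and $\alpha-\alpha'$ has at most $T$ non-zeros. □

### B.2. Proof of Theorem 3 for $T\ge3s$

Let $m=\lfloor T/s\rfloor$, let $1\le k\le d$ be an integer, and let $\mathcal A=\{\pm k^{-1/2}\}^k$. Take $q_a=(a,e_a/10)$, where the $e_a$ are orthonormal. The signals are $y((t,0))$ for $t\in\mathcal A$, joined by the edges of the hypercube with unit weights. For small $\lambda$ they are $(s,1,\delta)$-representable with $\delta=\lambda/8$.

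Let $\hat X$ satisfy the hypotheses, with amplitudes $\alpha(t)$. Write $\mathbb E$ for the average over $t$, and $t^l$ for $t$ with its $l$-th sign flipped. Set

$$\Sigma=\mathbb E\sum_{l=1}^k\|\alpha(t)-\alpha(t^l)\|^2 .$$

The same quantity for the signals equals $4\lambda^2=256\delta^2$. Hence $\mathcal E(\hat X)\ge\Sigma\,\mathcal E(Y)/(256\delta^2)$.

The mean squared error is at most $\lambda^2/16$. For $\lambda\le(sT)^{-1/2}$, Lemma 10 gives

$$\mathbb E\|\alpha\|^2\le\frac{25}4,\qquad\mathbb E\sum_a\alpha_a\langle a,t\rangle\ge\frac34,\qquad\mathbb E\sum_a\alpha'_a\langle a,t\rangle\ge\frac12.\tag{B.1}$$

By Cauchy–Schwarz, the last inequality implies $\mathbb E\sum_a\alpha_a^2\langle a,t\rangle^2\ge1/(4m)$.

Gross's logarithmic Sobolev inequality [23] states that

$$\operatorname{Ent}(f^2):=\mathbb Ef^2\log\frac{f^2}{\mathbb Ef^2}\le\frac12\,\mathbb E\sum_l(f(t)-f(t^l))^2 .$$

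Combine it with the entropy inequality $\mathbb Ef^2g\le\operatorname{Ent}(f^2)+\mathbb Ef^2\cdot\log\mathbb Ee^g$, taking $f=\alpha_a$ and $g=k\langle a,t\rangle^2/4$. Since $\sqrt k\langle a,t\rangle$ is a normalized sum of random signs, $\mathbb Ee^g\le\sqrt2$. Summing over $a$,

$$\frac k{16m}\le\frac\Sigma2+\frac{25}4\log\sqrt2,\qquad\text{so}\qquad\Sigma\ge\frac k{8m}-5 .$$

If $\lfloor d\rfloor\ge80m$, take $k=\lfloor d\rfloor$, which gives $\Sigma\ge k/(16m)\ge c(1+ds/T)$. Otherwise $ds/T\le160$, and we take $k=1$. The middle inequality of (B.1) then says that $\alpha_1-\alpha_{-1}$ changes by at least $3/2$ between the two signals, so $\Sigma\ge9/8$. □

### B.3. Proof of Theorem 3 for $T<3s$

We use a surface that is slightly bent at each of $J$ scales, so that its long chords stay away from it.

*The surface.* Let $J$ be large, $n=2^J$, $Q=[0,n]^2$ and $\mathcal A=\mathbb Z^2\cap Q$. For $t\in Q$, let $\Phi(t)$ consist of the two coordinates of $t$ together with the tent functions

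$$\frac{(2^j-\|t-o\|)_+}{\sqrt{8J}},\qquad0\le j<J,\quad o\in2^j\mathbb Z^2\cap Q .$$

At most four tents of each scale are non-zero at any point. Hence

$$\|t-t'\|\le\|\Phi(t)-\Phi(t')\|\le\sqrt2\,\|t-t'\| .$$

A volume bound in the plane gives packing numbers at most $(1+2\sqrt2R/\rho)^2$, so $\Phi(Q)$ has dimension at most $2$. For $a,b,t\in Q$ with $\|a-t\|\ge4$, and any real $\gamma\ge1/5$, we claim that

$$\|\gamma\Phi(a)+(1-\gamma)\Phi(b)-\Phi(t)\|\ge c\|a-t\|/\sqrt J.\tag{B.2}$$

Choose $j$ with $2^{j+2}\le\|a-t\|<2^{j+3}$. One of $a,t$ is at distance at least $2^{j+1}$ from both other points. The scale-$j$ tent centered nearest to it is at least $c2^j/\sqrt J$ there, and vanishes at the other two points. This coordinate proves (B.2).

Take $q_a=\Phi(a)$, and let $h=\lambda$ be the reciprocal of a large integer. The signals are $y(\Phi(t))$ for $t\in h\mathbb Z^2\cap Q$. They are $(s,1,\delta)$-representable with $\delta=2\lambda$. Use the weights (1) with $\sigma=\lambda h$. Grid edges then have weight at least $e^{-2}$, and $\mathcal E(Y)\le Cn^2\lambda^2$.

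Suppose that the conclusion of the theorem fails along a sequence $\lambda\to0$, with $J$ fixed. We show that $\Lambda\ge cJ$, which is a contradiction once $J$ is large enough.

*Passing to the limit.* Interpolate the amplitudes of the offending codes piecewise linearly on the standard triangulation of the grid. The interpolants have Dirichlet energy at most $C\Lambda n^2$. They are bounded in $L^2$ by Lemma 10, since the tents of scale $j=0$ make the vectors $\Phi(a)$ linearly independent. By Rellich's theorem, a subsequence converges in $L^2$ to some $\alpha\in H^1(Q;\mathbb R^{\mathcal A})$. The piecewise constant interpolants have the same limit. Lemma 10 and $T<3s$ give

$$\alpha(t)\in\mathcal T:=\Big\{\xi:\|\xi\|_0\le2,\ \sum_a\xi_a=1\Big\}\quad\text{for almost every }t,$$

$$\int_Q\|\nabla\alpha\|^2\le C\Lambda n^2,\qquad\int_Q\Big\|\sum_a\alpha_a\Phi(a)-\Phi(t)\Big\|^2\le16n^2 .$$

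On $Q'=[n/4,3n/4]^2$, let $\bar\alpha(t)$ be the mean of $\alpha$ over the disc of radius $r$ about $t$. This is a $C^1$ map with energy at most $C\Lambda n^2$. By Poincaré's inequality in the plane,

$$\operatorname{dist}(\bar\alpha(t),\mathcal T)^2\le C\int_{\|t'-t\|\le r}\|\nabla\alpha(t')\|^2dt',$$

which tends to zero uniformly in $t$ as $r\to0$. Put $e(t)=\|\sum_a\bar\alpha_a(t)\Phi(a)-\Phi(t)\|$. Fix $r$ so small that $\int_{Q'}e^2\le17n^2$, and that each $t\in Q'$ has a point $\xi\in\mathcal T$ with

$$\|\xi-\bar\alpha(t)\|\le\frac1{20},\qquad\Big\|\sum_a(\xi_a-\bar\alpha_a(t))\Phi(a)\Big\|\le1 .$$

*A map into segments.* Call $a$ active at $t$ if $\bar\alpha_a(t)\ge1/4$. Then $\xi_a\ge1/5$, so at most two anchors are active. By (B.2), each of them lies within $\ell(t)=C\sqrt J(1+e(t))$ of $t$. Define

$$V(t)=\frac{\sum_a(\bar\alpha_a(t)-\frac14)_+\,a}{\sum_a(\bar\alpha_a(t)-\frac14)_+}.$$

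Some $\xi_a$ is at least $1/2$, so the denominator is at least $1/5$. Thus $V$ is Lipschitz, and its image lies in finitely many segments. Moreover, $\|V(t)-t\|\le\ell(t)$, and $\|\nabla V\|\le C\ell\|\nabla\bar\alpha\|$ almost everywhere. Writing $u(t)=\|V(t)-t\|$, we obtain

$$\int_{Q'}u^2\le CJn^2,\qquad\int_{Q'}\|\nabla V\|\le C\sqrt{J\Lambda}\,n^2.\tag{B.3}$$

*Summing over scales.* Let $R\in[\sqrt n,n/20]$ be a power of two. Place at least $c(n/R)^2$ disjoint discs of radius $4R$ in $Q'$, with centers outside the image of $V$. Consider the circles about these centers with radii in $[3R,4R]$. Their radii have total measure at least $cn^2/R$.

Each circle contains a point with $u>2R$. Otherwise $V$ would wind once around the center along that circle, and the center would lie in the image of $V$.

Call a circle good if it meets $\{u>R\}$ in length at most $R/2$. By (B.3), this set has area at most $CJn$. The radii of the circles that are not good therefore have total measure at most $CJn/R$. For large $J$, at least half of the circles are good.

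A good circle contains an arc of length at most $R/2$ along which $u$ passes from $R$ to $2R$, with $R<u<2R$ in its interior. Along this arc $V$ moves by at least $R/2$. Integrating over the radii,

$$\int_{\{R<u<2R\}}\|\nabla V\|\ge cn^2 .$$

These regions are disjoint for the at least $J/2-6$ choices of $R$. Hence $\int_{Q'}\|\nabla V\|\ge cJn^2$, and (B.3) gives $\Lambda\ge cJ$. □

### B.4. Proof of Corollary 4

By (3), the minimum is at most

$$2M\epsilon^2+2M\delta^2+C\beta(1+ds/T)B^2\mathcal E(Y)/\delta^2 .$$

Taking the infimum over $\delta$ gives the upper bound.

Conversely, take an instance from Theorem 3, where $\epsilon=\delta$ and $B=1$, and set $\beta=4M\delta^4/(\Lambda\mathcal E(Y))$. For every feasible $X$, one of the two terms of (2) is at least

$$4M\delta^2=2M\epsilon^2+\sqrt{\Lambda\beta M\mathcal E(Y)}.\qquad\square$$

### B.5. Proof of Theorem 5(b)

Here constants may depend on $m$ and $p$. Let $\mathcal A$ be a finite $1/32$-net of $[-1,1]^m$, and take $q_a=a$ and $\lambda=16\delta$. For small $\delta$, all signals $y(t)$ with $t\in[-1,1]^m$ are $(s,1,\delta)$-representable. On the grid, edges have weight $1/e$, and $\mathcal E_p(Y)\le C\delta^ph^{p-m}$.

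Let $\mathcal U\subset\mathbb R^{m+1}$ be the union of the subspaces spanned by at most $m$ of the vectors $(1,a)$. Choose $t_0$ with $\|t_0\|\le1/16$ and $(1,t_0)\notin\mathcal U$, and put $r=\frac12\operatorname{dist}((1,t_0),\mathcal U)$. These choices depend only on $m$. For the code at the grid point $t$, define

$$(z_0,z)=\sum_a\alpha_a(t)(1,a),\qquad v(t)=z-z_0t_0 .$$

For small $\delta$, Lemma 10 gives $|z_0-1|\le1/4$, $\|z-t\|\le1/8$ and $\operatorname{dist}((z_0,z),\mathcal U)\le r/2$. Since $(z_0,z)=z_0(1,t_0)+(0,v(t))$,

$$\|v(t)\|\ge r,\qquad\|v(t)-t\|\le1/4.$$

For a grid edge $f$, let $\gamma_f$ be the norm of the increment of $v$ along $f$. As $v$ is a bounded linear function of the code, $\mathcal E_p(\hat X)\ge c\sum_f\gamma_f^p$.

Extend $v$ to be constant on the Voronoi cells of the grid. For $1\le j\le J$, let $\bar v_j(t)$ be its mean over the cube of side $2^{-j}$ centered at $t$. The continuous map $t\mapsto t-\bar v_j(t)$ sends $[-\frac12,\frac12]^m$ into itself. By Brouwer's theorem, $v$ has mean zero on some such cube $Q_j$.

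Put $n_j=2^{J-j}$, and let $E_j$ be the set of edges joining cells that meet $Q_j$. Then $|E_j|\le Cn_j^m$. The Poincaré inequality for functions of bounded variation gives

$$r|Q_j|\le\int_{Q_j}\|v\|\le C2^{-j}h^{m-1}\sum_{f\in E_j}\gamma_f,\qquad\text{so}\qquad\sum_{f\in E_j}\gamma_f\ge c\,n_j^{m-1}.\tag{B.4}$$

For $j=J$ this shows that some $\gamma_f\ge c$, which settles the case $p>m$.

If $p=m$, then $m\ge2$. Define the disjoint sets $E'_l=E_l\setminus\bigcup_{i>l}E_i$, and put $b_l=(\sum_{f\in E'_l}\gamma_f^m)^{1/m}$. Hölder's inequality gives $\sum_{f\in E'_l}\gamma_f\le Cn_l^{m-1}b_l$. Since $E_j\subset\bigcup_{l\ge j}E'_l$, (B.4) implies $\sum_{l\ge j}2^{j-l}b_l\ge c$. Summing over $j$,

$$cJ\le2\sum_lb_l\le2J^{1-1/m}\Big(\sum_f\gamma_f^m\Big)^{1/m}.$$

Hence $\sum_f\gamma_f^m\ge cJ$, as required. □

### B.6. Proof of Theorem 6(b)

Take a rooted tree with levels $1,\dots,s$, in which each internal node has $T+1$ children. Index the signal coordinates by its nodes. For each leaf, include $s$ generic unit atoms supported on the path from the root to that leaf. They form a basis for the coordinates of the path.

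For a node $v$ on level $l$, let $D_v$ be the submatrix whose rows are the nodes of the subtree of $v$, and whose columns are the atoms of its leaves. No other atom is non-zero on these rows. After row $v$ is deleted, each column has $s-l$ generic entries. Any $s-l$ columns are then independent, because one can select non-zero entries for them in distinct rows.

It follows that $e_v$ lies outside the span of any $s-l$ columns of $D_v$, and so has positive distance from the union of these spans. Hence there is $\gamma>0$, depending only on $D$, such that every solution of $D_vx=e_v$ has at least $s-l+1$ entries of modulus at least $\gamma$.

For $0<\zeta\le1/2$, let $y_v=\sum_u\zeta^{\operatorname{level}(u)}e_u$, where $u$ runs over the path from the root to $v$. These signals have exact $s$-sparse codes. Join each node on level $l\ge2$ to its parent with weight $\zeta^{-2l}$, so that $\mathcal E(Y)=M-1$. Suppose that exact $T$-sparse codes satisfy $\mathcal E(\hat X)\le\Lambda\mathcal E(Y)$. Then a code on level $l$ differs from that of its parent by at most $\sqrt{\Lambda M}\,\zeta^l$.

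Start at the root $v_1$. Given $v_l$, choose a child $v_{l+1}$ whose subtree contains no atom used by $\hat x_{v_l}$. This is possible because there are $T+1$ children. On the subtree of $v_l$, the signal $y_{v_l}$ equals $\zeta^le_{v_l}$. So this subtree contains a set $S_l$ of $s-l+1$ atoms whose coefficients in $\hat x_{v_l}$ have modulus at least $\gamma\zeta^l$. By the choice of the children, the sets $S_l$ are disjoint.

For sufficiently small $\zeta$,

$$\|\hat x_{v_s}-\hat x_{v_l}\|\le2\sqrt{\Lambda M}\,\zeta^{l+1}<\gamma\zeta^l .$$

Thus $\hat x_{v_s}$ is non-zero on every $S_l$, and $\|\hat x_{v_s}\|_0\ge s(s+1)/2>T$. This is a contradiction. □
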